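# A Short Proof of the Regret Bound for Model-Based Mean-Field Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-Field Control (MFC) describes a large cooperative population through one representative agent and the distribution of its state. For MFC with unknown dynamics, Pásztor, Bogunovic and Krause bounded the regret of their optimistic algorithm M³-UCRL by lifting the problem to a space of probability measures and applying Wasserstein duality. We give a short, self-contained proof of their theorem under the same assumptions. Driving the true and the optimistic systems with the same noise reduces the mean-field analysis to one scalar recursion. Markov's inequality then controls the sum over episodes. The proof also replaces two unjustified steps of the original argument and lowers the factor $H^{3/2}$ in the bound to $H$.

## 1 Introduction

When many identical agents cooperate, it is convenient to track the distribution of their states instead of each agent separately. Mean-Field Control takes this view in the limit of an infinite population. If the dynamics must be learned, a model error affects an agent twice: it displaces the agent, and it displaces the population to which the agent reacts.

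Pásztor, Bogunovic and Krause (2023), henceforth PBK, introduced M³-UCRL for this problem. Their main theorem bounds its regret by the accumulated uncertainty of the statistical model. Our proof rests on the observation that the displacement of the population is at most the expected displacement of one agent. It is therefore enough to follow that agent.

**Related work.** PBK reformulate MFC as a decision process on probability measures. They split the reward error and the flow error into several integrals, and bound these by constructing Lipschitz test functions for Kantorovich–Rubinstein duality. We know of no other proof of their theorem. Jusup et al. (2024) use the same kind of flow estimate to enforce safety constraints. Huang et al. (2024) analyze a different algorithm under Lipschitz conditions in total variation, and Bayraktar and Kara (2024) study linear approximation on finite spaces.

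The closest argument to ours is the single-agent analysis of H-UCRL by Curi et al. (2020). We take from it the comparison of two trajectories under shared noise, and the transfer of uncertainty from the optimistic trajectory to the true one. Their recursion holds path by path. With a mean field the dynamics also depend on the law of the state, so we close the recursion in expectation. This device is the classical synchronous coupling of McKean–Vlasov theory (see Sznitman, 1991). Comparing conditional means with realized values is also standard. Kirschner and Krause (2018, Lemma 3) do so for the same purpose in bandits, and we prove the elementary version that we need.

**Main contributions.** We prove Theorem 1 of PBK from the definitions. A single short lemma (Lemma 1) replaces their Wasserstein preliminaries and their Lemmas 2–6. It needs no lifted decision process, duality or test functions. A second lemma supplies the concentration step that a high-probability bound requires and that the original proof omits.

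## 2 Problem Statement

The setting is that of PBK. The state space $\mathcal S\subset\mathbb R^p$ and action space $\mathcal A\subset\mathbb R^q$ are compact, and each episode has $H$ steps. All norms are Euclidean. We equip $\mathcal Z=\mathcal S\times\mathcal A\times\mathcal P(\mathcal S)$ with the distance

$$
d(z,z')=\|s-s'\|+\|a-a'\|+W_1(\mu,\mu').
$$

Here $W_1(\mu,\mu')$ is the infimum of $\mathbb E\|X-X'\|$ over all pairs of random variables with $X\sim\mu$ and $X'\sim\mu'$.

**System Dynamics.** A policy profile $\pi=(\pi_0,\dots,\pi_{H-1})$ from an admissible class $\Pi$, together with a transition function $g$, generates a trajectory by

$$
s_0\sim\mu_0,\qquad z_h=\big(s_h,\pi_h(s_h,\mu_h),\mu_h\big),\qquad s_{h+1}=g(z_h)+\omega_h. \tag{1}
$$

The true transition function $f$ is unknown. Every episode uses a fresh initial state and fresh noise, independent of each other and of the past.

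**Mean-field Flow.** The distribution $\mu_{h+1}$ is the law of $g(s,\pi_h(s,\mu_h),\mu_h)+\omega_h$, where $s\sim\mu_h$ is independent of $\omega_h$. By induction, $\mu_h$ is the law of $s_h$. As in PBK, we take all maps to be measurable, the true and planned flows to stay in $\mathcal P(\mathcal S)$, and the maxima below to be attained.

**Performance metric.** The value of $\pi$ under $g$ is

$$
J(\pi,g)=\mathbb E\sum_{h=0}^{H-1}r(z_h),
$$

where $r$ is the known reward. Let $\pi^*$ maximize $J(\cdot,f)$ over $\Pi$.

**Assumption 1.** The function $f$ is $L_f$-Lipschitz with respect to $d$. The noise vectors are i.i.d. and sub-Gaussian.

**Assumption 2.** The reward $r$ is $L_r$-Lipschitz with respect to $d$. Every admissible policy satisfies

$$
\|\pi_h(s,\mu)-\pi_h(s',\mu')\|\le L_\pi\big(\|s-s'\|+W_1(\mu,\mu')\big).
$$

## 3 The M³-UCRL Algorithm

**Statistical Model.** In episode $t$ the learner observes one trajectory of the true system, $\mathcal D_t=\{(z_{t,h},s_{t,h+1})\}_{h=0}^{H-1}$. From the first $t$ episodes it computes an estimate $m_t$ of $f$ and a vector $\sigma_t$ of coordinatewise uncertainties. Given positive, non-decreasing numbers $\beta_t=\beta_t(\delta)$, these define the confidence set

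$$
\mathcal F_t=\big\{g:\ |g(z)-m_t(z)|\le\beta_t\sigma_t(z)\text{ coordinatewise, for all }z\in\mathcal Z\big\}.
$$

**Assumption 3** (Calibrated model). The event $\mathcal E=\{f\in\mathcal F_t\text{ for all }t\ge0\}$ has probability at least $1-\delta$.

**Assumption 4.** Each $\sigma_t$ is $L_\sigma$-Lipschitz with respect to $d$.

**Algorithm.** In episode $t$, M³-UCRL selects

$$
(\pi_t,\tilde f_{t-1})\in\operatorname*{arg\,max}_{\pi\in\Pi,\ g\in\mathcal F_{t-1}}J(\pi,g). \tag{2}
$$

The population then follows the profile $\pi_t$ in the true system, and the model is updated with $\mathcal D_t$.

## 4 Theoretical Analysis

The regret of episode $t$ is $r_t=J(\pi^*,f)-J(\pi_t,f)$, and the cumulative regret is $R_T=\sum_{t=1}^Tr_t$. PBK measure the difficulty of learning $f$ by the nonrandom quantity

$$
I_T=\max_{\tilde D_1,\dots,\tilde D_T}\ \sum_{t=1}^T\ \sum_{z\in\tilde D_1\cup\dots\cup\tilde D_t}\|\sigma_{t-1}(z)\|^2. \tag{3}
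$$

The maximum runs over the possible observations in $T$ episodes, with $\sigma_{t-1}$ computed from $\tilde D_1,\dots,\tilde D_{t-1}$.

**General Model-based Regret Bound.** Write

$$
\overline L_t=1+2(1+L_\pi)(L_f+2\beta_tL_\sigma),\qquad
B_T=\beta_{T-1}L_r(1+L_\pi)\,\overline L_{T-1}^{H-1}\,H\sqrt{TI_T}.
$$

**Theorem 1.** *Under Assumptions 1–4, there is a random variable $\xi\ge0$, with $\mathbb P(\xi>x)\le2e^{-x}$ for all $x\ge0$, such that almost surely on $\mathcal E$,*

$$
R_T\le\Big(16+\frac{8\xi}{\sqrt T}\Big)B_T\qquad\text{for all }T\ge1. \tag{4}
$$

*In particular, with probability at least $1-\delta$,*

$$
R_T=\mathcal O\Big(\beta_TL_r(1+L_\pi)\,\overline L_{T-1}^{H-1}\sqrt{H^3TI_T}\Big). \tag{5}
$$

Statement (5) is Theorem 1 of PBK, and (4) improves it by a factor $\sqrt H$. The single constant $16+8\xi$ serves for all $T\ge1$, and the absolute constant $24$ serves for all $T\ge\xi^2$.

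The tail bound on $\xi$ also gives nonrandom constants. For any $\eta\in(0,1)$, with probability at least $\mathbb P(\mathcal E)-\eta$,

$$
R_T\le\Big(16+\frac{8\log(2/\eta)}{\sqrt T}\Big)B_T\qquad\text{for all }T\ge1.
$$

Thus (5) holds with a nonrandom constant and probability at least $1-\delta$ whenever $\mathbb P(\mathcal E)>1-\delta$. For example, one can take $\eta=\delta/2$ if the model is calibrated at level $\delta/2$. In the remaining case, $\mathbb P(\mathcal E)=1-\delta$, the version with a nonrandom constant can be false (Appendix B).

The proof is in Appendix A. Lemma 1 bounds the regret of an episode by the uncertainty that the agent expects to meet in it. Lemma 2 sums these expectations.

## 5 Conclusion

The regret analysis of M³-UCRL needs only one fact about the Wasserstein distance: every coupling bounds it from above. With the synchronous coupling, the mean field contributes a factor of two to the single-agent recursion. The argument uses no regularity of the optimistic model, and sub-Gaussianity matters only when one verifies calibration for a particular statistical model.

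## A Regret Bound Proof

Let $\mathbb E_{t-1}$ denote expectation given everything determined before the rollout of episode $t$, including $f$, $\sigma_{t-1}$, $\pi_t$ and $\tilde f_{t-1}$. Put

$$
U_t=\max_{0\le h<H}\|\sigma_{t-1}(z_{t,h})\|,\qquad u_t=\mathbb E_{t-1}U_t.
$$

The observed data are a candidate in (3), so $\sum_{t=1}^TU_t^2\le I_T$.

### A.1 Episodic Regret

**Lemma 1.** *If $f\in\mathcal F_{t-1}$, then $r_t\le4\beta_{t-1}L_r(1+L_\pi)\,\overline L_{t-1}^{H-1}H\,u_t$.*

*Proof.* Fix the past, write $\mathbb E$ for $\mathbb E_{t-1}$, and drop the episode index from $\beta$, $\sigma$, $\overline L$ and $\tilde f$. Run (1) with the profile $\pi_t$ under both $f$ and $\tilde f$, using the same initial state and the same noise. Mark the second trajectory with tildes and set $e_h=\mathbb E\|\tilde s_h-s_h\|$.

Since $\tilde s_h\sim\tilde\mu_h$ and $s_h\sim\mu_h$, the definition of $W_1$ gives $W_1(\tilde\mu_h,\mu_h)\le e_h$. Hence, by Assumption 2,

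$$
\mathbb E\,d(\tilde z_h,z_h)\le(1+L_\pi)\big(e_h+W_1(\tilde\mu_h,\mu_h)\big)\le2(1+L_\pi)e_h. \tag{6}
$$

Both $f$ and $\tilde f$ lie in $\mathcal F_{t-1}$, so $\|\tilde f-f\|\le2\beta\|\sigma\|$ pointwise. The noise cancels, and Assumptions 1 and 4 give

$$
\begin{aligned}
\|\tilde s_{h+1}-s_{h+1}\|=\|\tilde f(\tilde z_h)-f(z_h)\|
&\le2\beta\|\sigma(\tilde z_h)\|+L_f\,d(\tilde z_h,z_h)\\
&\le2\beta\|\sigma(z_h)\|+(L_f+2\beta L_\sigma)\,d(\tilde z_h,z_h).
\end{aligned}
$$

Taking expectations and using (6), we obtain

$$
e_{h+1}\le(\overline L-1)e_h+2\beta\,\mathbb E\|\sigma(z_h)\|. \tag{7}
$$

As $e_0=0$, $\overline L\ge1$ and $\mathbb E\|\sigma(z_h)\|\le u_t$, induction gives $e_h\le2\beta\overline L^{h}u_t$.

The pair $(\pi^*,f)$ is feasible in (2). Therefore, by Assumption 2 and (6),

$$
r_t\le J(\pi_t,\tilde f)-J(\pi_t,f)\le L_r\sum_{h=0}^{H-1}\mathbb E\,d(\tilde z_h,z_h)\le4\beta L_r(1+L_\pi)\,\overline L^{H-1}H\,u_t.\qquad\square
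$$

### A.2 Proof of Theorem 1

**Lemma 2.** *For each $T\ge1$ and $x\ge0$, the inequality*

$$
\sum_{t=1}^Tu_t\le2\sqrt{I_T}\,\big(2\sqrt T+x\big) \tag{8}
$$

*fails with probability at most $e^{-\sqrt T-x}$.*

*Proof.* Let $b=\sqrt{I_T}$. Then $0\le U_t\le b$ for $t\le T$, so we may assume $b>0$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

$$
\mathbb E_{t-1}e^{-U_t/b}\le1-\frac{u_t}{2b}\le e^{-u_t/(2b)}.
$$

By the tower property,

$$
\mathbb E\exp\sum_{t=1}^T\Big(\frac{u_t}{2b}-\frac{U_t}{b}\Big)\le1.
$$

Cauchy–Schwarz gives $\sum_{t=1}^TU_t\le b\sqrt T$, so the exponent exceeds $\sqrt T+x$ whenever (8) fails. Markov's inequality gives the claim. $\square$

*Proof of Theorem 1.* Let $\xi$ be the least $x\ge0$ for which (8) holds for every $T$, with $\xi=\infty$ if there is none. By Lemma 2,

$$
\mathbb P(\xi>x)\le e^{-x}\sum_{T\ge1}e^{-\sqrt T}\le e^{-x}\int_0^\infty e^{-\sqrt y}\,dy=2e^{-x}.
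$$

In particular, $\xi$ is almost surely finite. On $\mathcal E$, Lemma 1 applies to every episode. Since $\beta_t$ and $\overline L_t$ are non-decreasing, for every $T\ge1$ we have

$$
R_T\le4\beta_{T-1}L_r(1+L_\pi)\,\overline L_{T-1}^{H-1}H\cdot2\sqrt{I_T}\,\big(2\sqrt T+\xi\big).
$$

This is (4). Statement (5) follows because $\mathbb P(\mathcal E)\ge1-\delta$, $\beta_{T-1}\le\beta_T$ and $H\le H^{3/2}$. $\square$

## B Comparison with the Original Statement and Proof

Nothing in this appendix is used in Appendix A.

**Remark 1** (The flow estimate). Unrolling (7) gives

$$
W_1(\tilde\mu_h,\mu_h)\le2\beta\,\overline L^{h-1}\sum_{i=0}^{h-1}\mathbb E\|\sigma(z_i)\|.
$$

This is Lemma 5 of PBK, with the same constants. Step 2 of its original proof integrates a pointwise inequality against the signed measure $\tilde\mu_h-\mu_h$, which need not preserve the inequality. The coupling shows that the lemma is nevertheless correct.

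**Remark 2** (Conventions). We used only $\sum_{t=1}^TU_t^2\le I_T$. Theorem 1 therefore also holds for the smaller complexity measure of Curi et al. (2020), in which the inner sum in (3) runs over $\tilde D_t$ alone.

PBK state Assumption 4 for $t\ge1$, although their proof applies it to $\sigma_0$ too. Statement (5) does not depend on this. Without the assumption on $\sigma_0$, the first episode adds at most $HL_r\operatorname{diam}\mathcal Z$ to (4), which (5) absorbs if $I_1>0$. If $I_1=0$, the two coupled trajectories of that episode coincide on $\mathcal E$, so $r_1=0$.

**Remark 3** (The concentration step). The original proof ends by bounding a sum of expected squared uncertainties by $I_T$. These expectations are conditional on earlier episodes, whereas $I_T$ bounds the realized sum. That reasoning is enough for a bound in expectation: Lemma 1 and Cauchy–Schwarz alone give $\mathbb E[R_T\mathbf 1_{\mathcal E}]\le4B_T$. It is not enough for a bound on every calibrated run. Kirschner and Krause (2018) note the analogous obstruction for bandits. The following example shows that it occurs here.

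**Proposition 1.** *For every $\delta\in(0,1)$ there is an instance satisfying Assumptions 1–4, with $H=2$, $\beta_t=1$ and $I_T\le2$, such that $\mathbb P(R_T\ge\delta T)>\delta$ for all $T\ge1$. In this instance, for any nonrandom constant and all large $T$, the bound (5) with that constant has probability less than $1-\delta$.*

*Proof.* Take $\mathcal S=\mathcal A=[0,1]$, zero noise, $f\equiv0$ and $r(s,a,\mu)=2s-a$. Admit all $1$-Lipschitz policies. The initial state is $1$ with probability $\delta$ and $0$ otherwise.

Let $g(s,a,\mu)=sa$, which is $1$-Lipschitz. Let $\tau$ be the first episode whose data contain an input with nonzero state, and define

$$
(m_t,\sigma_t)=
\begin{cases}
(0,g)&\text{if }t<\tau,\\
(0,0)&\text{if }1<\tau\le t,\\
(g,0)&\text{if }1=\tau\le t.
\end{cases}
$$

For any data, only the two inputs of episode $\tau$ can contribute to (3), each at most once. Thus $I_T\le2$. In the true system, $\tau$ is geometric with parameter $\delta$, and $\mathcal E=\{\tau>1\}$ has probability $1-\delta$.

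Suppose $\tau=1$ or $\tau>T$. Then $g$ is the pointwise largest member of $\mathcal F_{t-1}$ for every $t\le T$. Writing $a_h$ for the action at step $h$, every feasible pair in (2) satisfies

$$
J(\pi,\tilde f)\le2\delta+\mathbb E[(2s_0-1)a_0]\le2\delta+\delta\,\pi_0(1,\mu_0).
$$

The choice $\tilde f=g$, $a_0=s_0$, $a_1=0$ has value $3\delta$. Hence every maximizer has $\pi_0(1,\mu_0)=1$.

The true value of a policy is $2\delta-\mathbb E[a_0+a_1]$, and the optimal value is $2\delta$. So $r_t\ge\delta$ for all $t\le T$, and

$$
\mathbb P(R_T\ge\delta T)\ge\mathbb P(\tau=1)+\mathbb P(\tau>T)=\delta+(1-\delta)^T>\delta.
$$

The last assertion follows because the expression in (5) is at most a constant times $\sqrt T$ in this instance. $\square$
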